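# Jams in Arbitrarily Wide Curve Virtual Tubes and the Clearance That Prevents Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve virtual tube gives a robotic swarm an obstacle-free corridor. The passing-through theorem of Quan, Gao and Bai requires no initial clearance beyond the absence of contact. This paper determines, up to constant factors, how much clearance is needed in wide tubes. The robots are discs of unit diameter. The planar tube has width and turning radius at least $W$, and its walls deviate from the forward direction by at most $\alpha\in(0,\pi/8]$. For every $W\ge1$ and every such $\alpha$, we construct a tube and an open set of collision-free initial states from which no collision-free motion brings any robot to the exit. The gaps between robots are at least a constant times $\alpha^2/W^3$, and the gaps to the walls are at least a constant times $\alpha^2/W^2$. Conversely, for large $W$, a larger constant multiple of either gap lets every swarm pass through every such tube under a centrally planned motion. If the robots displaced at any one time must have started within distance $\rho\ge1$ of one another, the critical gap between robots has order $\alpha^2/(W^2\min\{\rho,W\})$ for large $W$.

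**Index Terms.** Robotic swarm, virtual tube, separation bound, jamming, rigidity.

## I. Introduction

A swarm in a cluttered environment can be confined to a corridor that contains no obstacle. Each robot then has to avoid only its neighbours and two walls. Quan, Gao and Bai [1] formalized this corridor as a *curve virtual tube*. Their main theorem states that a distributed controller takes every initially collision-free swarm through a tube wide enough for one robot. Any theorem of this kind is limited by a question that does not involve the controller: from which initial states does a collision-free passing motion exist? Three lines of earlier work bear on this question.

*Virtual tube control* has been extended to localization drift [2], speed and density planning [3], and congestion in narrow tubes [4]. These works design controllers and planners. To our knowledge they give no lower bound that applies to every motion.

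*Multi-robot motion planning* supplies such bounds for discs in polygons. Take the robot diameter as the unit of length. Gaps of size $1$ between robots suffice for unlabeled planning in a simple polygon with connected free space [5], and smaller gaps do not [6]. Farhana, Filtser and Goldshtein [7] show that gaps of size $1/2$ to the obstacles can replace the gaps between robots, while gaps below $1/4$ cannot. Both negative results use a passage exactly one robot wide, so they do not apply to wide corridors.

*Jamming and rigidity theory* studies discs that block one another. Arches in hoppers [8] are loaded by gravity, whereas robots may back away. The sparse packings of Böröczky [9] and Kahle [10] are designed to block one disc at a time, whereas robots may move together. Collective motions are excluded by combining a positive equilibrium stress with first-order rigidity [11], [12], and quantitative versions of rigidity are developed in [13]. We use this principle. The new work is to build a packing that spans an arbitrarily wide tube, has two free faces, and satisfies rigidity estimates of the optimal order.

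The contributions are as follows. Here $W$ bounds the width and turning radius from below, and $\alpha\in(0,\pi/8]$ bounds the wall angle from above.

(i) For every $W\ge1$ and every $\alpha$, a swarm of $O(W^2)$ robots can be permanently trapped in a tube with a straight axis and smooth, slowly bending walls. The trap survives robot gaps of order $\alpha^2/W^3$ together with wall gaps of order $\alpha^2/W^2$. It defeats every controller.

(ii) For large $W$, both orders are optimal. Either gap, multiplied by an absolute constant, guarantees a centrally planned passing motion for any number of robots.

(iii) For large $W$, the value of cooperation is determined. The critical robot gap has order $\alpha^2/W^2$ if robots move one at a time. It falls in inverse proportion to the distance over which robots make room for one another, until that distance reaches $W$.

Section II states the problem and Section III gives the tools. Section IV contains the constructions and theorems. Section V compares them with existing guarantees, and Section VI concludes. The longer proofs are in the appendices.

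## II. Problem Formulation

### A. Robot Model

The swarm consists of finitely many robots with positions $\mathbf p_i\in\mathbb R^2$. A robot is identified with its safety area, a closed disc of diameter $1$. In the notation of [1], $2r_{\rm s}=1$.

The negative result allows arbitrary continuous motions. The positive result uses piecewise smooth motions. After a change of time scale, these can be executed by the single integrators of [1] under any positive speed limits.

### B. Curve Virtual Tube Model

Let $\mathbf r(s)$ be a smooth unit-speed generating curve with tangent $\mathbf t$, left normal $\mathbf n$ and curvature $K$. For smooth functions $\lambda_-<\lambda_+$, the tube is
$$\mathcal T=\{\mathbf r(s)+\lambda\mathbf n(s):\lambda_-(s)\le\lambda\le\lambda_+(s)\}.$$
Its *cross sections* are the segments on which $s$ is constant. Its *walls* $\Gamma_\pm$ are the curves $\lambda=\lambda_\pm(s)$. One cross section is the *finishing line*. We let $s$ range over $\mathbb R$, so the tube continues behind the swarm and beyond the finishing line.

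**Assumption 1.** The tube is proper: $\mathcal T$ is closed, $(s,\lambda)$ are global smooth coordinates on it, and $h=1-K\lambda>0$.

Thus $s$, $\mathbf t$ and $\mathbf n$ are functions on $\mathcal T$.

**Assumption 2.** For given $W\ge1$ and $0<\alpha\le\pi/8$:

(i) the width $\lambda_+-\lambda_-$ is at least $W$;

(ii) the curves in $\mathcal T$ parallel to the generating curve have turning radius at least $W$, that is, $|K|/h\le1/W$;

(iii) the tangent of each wall makes an angle at most $\alpha$ with $\mathbf t$, that is, $|\lambda_\pm'|\le h\tan\alpha$ on $\Gamma_\pm$.

A tube satisfying Assumptions 1 and 2 is called a *$(W,\alpha)$-tube*.

### C. Two Gaps and the Range of a Motion

The *robot gap* and the *wall gap* of a configuration in $\mathcal T$ are
$$\varepsilon_{\rm r}=\min_{i\ne j}|\mathbf p_i-\mathbf p_j|-1,\qquad \varepsilon_{\rm w}=\min_i\operatorname{dist}(\mathbf p_i,\Gamma_-\cup\Gamma_+)-\tfrac12 .$$
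A configuration is *safe* if both are positive. A motion is safe if all its configurations are.

A robot is *displaced* if it has not yet reached the finishing line and is away from its initial position. A motion has *range* $\rho\in[1,\infty]$ if, at every time, the initial positions of the displaced robots are within distance $\rho$ of one another. Range $1$ means that robots move one at a time, and range $\infty$ is no restriction. Throughout,
$$L=\min\{\rho,W\}.$$

### D. Problem Formulation

**Assumption 3.** The initial configuration is safe and lies behind the finishing line. A robot is removed when its centre reaches that line.

A *passing motion* is a safe motion that removes all robots in finite time.

**Critical clearance problem.** Under Assumptions 1–3, find how large the initial gaps must be to guarantee a passing motion, whatever the tube and the number of robots.

## III. Preliminaries

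### A. Local Geometry of a Tube

Write $\operatorname{dist}_{\mathcal T}$ for the infimum of the lengths of connecting paths in $\mathcal T$. Let $d_\pm=|\lambda_\pm(s)-\lambda|$ be the distances to the walls along a cross section.

**Lemma 1.** The following hold in a $(W,\alpha)$-tube with $W\ge11$.

(i) Suppose $\operatorname{dist}_{\mathcal T}(\mathbf p,\mathbf q)<W/2$, and put $x=\mathbf t(\mathbf q)\cdot(\mathbf p-\mathbf q)$. Then $x$ has the sign of $s(\mathbf p)-s(\mathbf q)$, and the angle between $\mathbf t(\mathbf p)$ and $\mathbf t(\mathbf q)$ is at most $2|x|/W$.

(ii) Where $d_\pm\le W$, one has $\nabla d_\pm=\mp\mathbf n+m\mathbf t$ with $|m|\le2\tan\alpha$. Consequently $\operatorname{dist}_{\mathcal T}(\mathbf p,\Gamma_\pm)\ge\frac12\min\{d_\pm(\mathbf p),W\}$.

(iii) A robot at $\mathbf p$ cannot make its first wall contact on $\Gamma_-$ while its velocity makes an angle less than $\pi/2-1.1\alpha$ with $\mathbf n(\mathbf p)$. The same holds for $\Gamma_+$ and $-\mathbf n(\mathbf p)$.

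*Proof.* See Appendix A. □

### B. Contacts and Equilibrium Weights

Identify the plane with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. Consider reference positions $z_v$ indexed by *sites* $v$. A *contact* $e$ is either an *edge* $(v,w)$ with $|z_w-z_v|=1$, or a *wall site* $v$ with an outward unit normal $\nu_v$. For a displacement $u=(u_v)$, define
$$\begin{aligned}
D_eu&=u_w-u_v,&\xi_e&=\langle D_eu,z_w-z_v\rangle&&\text{for an edge},\\
D_eu&=u_v,&\xi_e&=-\langle u_v,\nu_v\rangle&&\text{for a wall site}.
\end{aligned}$$
Thus $\xi_e$ is the first-order opening of the contact. Weights $\omega_e$ are *in equilibrium* if every site $v$ satisfies
$$\sum_{w\sim v}\omega_{vw}(z_v-z_w)=\omega_v\nu_v,\tag{1}$$
where the right side is zero unless $v$ is a wall site. We call the left side the *force* at $v$. Taking the inner product of (1) with $u_v$ and summing gives
$$\sum_e\omega_e\xi_e=0\quad\text{for every }u.\tag{2}$$

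Below, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## IV. Critical Clearance for Passing through a Curve Virtual Tube

The trapped swarm ends in two arches, each turning by an angle $\kappa$ of order $\alpha/W$ per robot. Informally, a robot can slip out of an arch once a slack of order $\kappa^2$ is available beside it. This slack can be collected from about $W$ robots, which suggests the threshold $\kappa^2/W$. The difficulty is to show that the $O(W^2)$ robots between the arches offer no cheaper escape.

### A. Swarm Design

Let $N\ge2$ be even. Let $\beta>0$ be smaller than a suitable absolute constant, and put $\kappa=2\beta/N$. Define
$$\gamma(x)=\kappa\min\{(|x|-N)_+,\;2N-|x|\},\qquad|x|\le5N/2 .$$
This function is even, $\kappa$-Lipschitz and affine between consecutive integers. It vanishes on $[-N,N]$, and $|\gamma|\le\beta$. For half-integers $\sigma$ with $|\sigma|<5N/2$, put
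$$a_\sigma=\mathrm e^{\mathrm i(\pi/6+\gamma(\sigma))},\qquad b_\sigma=\overline{a_\sigma}.$$

The sites are the pairs $(j,k)\in\mathbb Z^2$ with $|j-k|\le N$ and $|j+k|\le4N$. We call $j-k$ the *row* and $j+k$ the *column*. The reference positions are given by
$$z_{00}=0,\qquad z_{j+1,k}-z_{jk}=a_{j+1/2},\qquad z_{j,k+1}-z_{jk}=b_{k+1/2}.$$
These steps are the *$a$-edges* and *$b$-edges*. They form a net of unit rhombi that is symmetric in both coordinate axes.

The *vertical pair* $(\sigma,\tau)$ leads from the site $(\sigma-\frac12,\tau+\frac12)$ to the site $(\sigma+\frac12,\tau-\frac12)$. Its vector is
$$a_\sigma-b_\tau=2\mathrm i\sin\Big(\frac\pi6+\frac{\gamma(\sigma)+\gamma(\tau)}2\Big)\mathrm e^{\mathrm i(\gamma(\sigma)-\gamma(\tau))/2}.\tag{3}$$
Columns $-N,\dots,N$ form the *core*, which is a piece of the regular triangular lattice. Columns $\pm4N$ are the *arches*.

**Proposition 1.** Distinct reference positions are at distance at least $1$. The vertical pairs in the core and in the arches have length exactly $1$.

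*Proof.* Compare the net with the triangular lattice obtained from $\gamma=0$. An index difference $(j,k)$ has lattice length $\sqrt{j^2+jk+k^2}\ge(|j|+|k|)/2$, and its vector changes by at most $\beta(|j|+|k|)$. Every distance is therefore at least $1-2\beta$ times its lattice value. This settles all lattice distances of at least $\sqrt3$. The $a$- and $b$-edges have length $1$, so only vertical pairs remain.

By (3), we need $\gamma(\sigma)+\gamma(\tau)\ge0$. If one term is negative, we may assume by symmetry that $\sigma>2N$. Then $\sigma-N\le\tau\le4N-\sigma$, so
$$\gamma(\tau)\ge\kappa(\sigma-2N)=-\gamma(\sigma).$$
In the core both terms vanish. If $\sigma+\tau=4N$, both indices are at least $3N/2$, and the terms $\kappa(2N-\sigma)$ and $\kappa(2N-\tau)$ cancel. The other arch is symmetric. □

The contacts are all $a$- and $b$-edges, the vertical pairs in the core and the arches, and the wall sites, which are the sites in rows $\pm N$. At the upper wall site $(j,j-N)$, set
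$$\nu=\mathrm i\,\mathrm e^{\mathrm i\varphi_j},\qquad\varphi_j=\tfrac12\big(\gamma(j)-\gamma(j-N)\big).$$
Lower wall sites receive the mirror-image normals.

### B. Tube Design

The chord between consecutive upper wall sites is $a_{j+1/2}+b_{j-N+1/2}$. It is longer than $1$ and has direction angle $(\varphi_j+\varphi_{j+1})/2$. The two sites are therefore joined by a circular arc or segment with end tangent angles $\varphi_j$ and $\varphi_{j+1}$. Its curvature is at most $\kappa$.

Join these arcs. At each end, continue with curvature $\kappa$ until the tangent is horizontal, and then follow a horizontal ray. The result is a $C^1$ graph $y=g(x)$ with tangent angles in $[-\beta,\beta]$. We have $g(0)=N/2$, and each ray begins within arc length $5N$ of the middle. Hence $g\ge N/2-5\beta N\ge N/3$.

All reference positions satisfy $|y|\le g(x)$. Indeed, any site reaches row $N$ by upward vertical steps followed by at most one $a$-step. Each of these steps increases $y-g(x)$, which vanishes on row $N$. The lower bound on $y$ follows by symmetry.

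For a small $\eta>0$, take the outer parallel curve of this graph at distance $\frac12+\eta$. Mollify it to a smooth graph $y=f(x)$, with uniform error at most $\eta/2$. Then $|f'|\le\tan\beta$ and $|f''|\le3\kappa$. The tube $\{|y|\le f(x)\}$, generated by the $x$-axis, has width at least $2N/3$ and two further properties:

(T1) every reference position is at distance at least $(1+\eta)/2$ from the walls;

(T2) for every wall site $v$, some wall point is within $2\eta$ of $z_v+\nu_v/2$.

### C. Stability Analysis

Call a contact *heavy* if it is a vertical edge or a wall site in column $0$ or $\pm4N$.

**Lemma 2.** There are equilibrium weights with $c\le\omega_e\le C$ on the heavy contacts and $c\kappa\le\omega_e\le C\kappa$ on all other contacts.

*Proof.* See Appendix B. □

Using these weights, define
$$E(u)=\sum_e\omega_e|\xi_e|.$$
The next lemma is the central estimate. Its constants do not depend on $N$ or $\beta$.

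**Lemma 3.** Every displacement $u$ satisfies
$$\max_v|u_v|\le\frac{CE(u)}\kappa,\qquad\sum_e\omega_e|D_eu|^2\le\frac{CE(u)^2}{\kappa^2}.$$

*Proof.* See Appendix C. □

These lemmas give the lower bound.

**Theorem 1.** Let $W\ge1$, $0<\alpha\le\pi/8$ and $1\le\rho\le\infty$. There is a $(W,\alpha)$-tube, with a straight generating curve and walls of curvature at most $\alpha/W$, containing a configuration of at most $CW^2$ robots such that:

(i) $\varepsilon_{\rm r}\ge c\,\alpha^2/(W^2L)$ and $\varepsilon_{\rm w}\ge c\,\alpha^2/W^2$;

(ii) if the finishing line is at least one unit ahead of all robot centres, no safe motion of range $\rho$ takes any robot farther than $\alpha/W$ from its initial position.

In particular, no such motion removes a robot. For $\rho=\infty$, these properties hold on a nonempty open set of initial configurations.

*Proof.* See Appendix D. □

### D. Passing Motion Design

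The matching upper bound removes robots one by one from the front, as in the proof of [1]. The foremost robot may be wedged against a wall, so we select a robot exposed to an empty circular cap of radius comparable to $W/\alpha$. A small sideways shift of the surrounding robots releases it, and the shift is then undone. Moving bystanders aside to clear a path is also used in [7]. Here the large cap makes a shift of order $\alpha^2/W^2$ sufficient.

**Theorem 2.** Under Assumptions 1–3, let $W\ge10^5$ and $C_0=3\cdot10^8$.

(i) If $\varepsilon_{\rm r}\ge C_0\alpha^2/(W^2L)$ initially, there is a passing motion of range $\rho$.

(ii) If $\varepsilon_{\rm w}\ge C_0\alpha^2/W^2$ initially, there is a passing motion of unrestricted range.

*Proof.* See Appendix E. □

**Corollary 1.** Let $W\ge10^5$, $0<\alpha\le\pi/8$ and $\varepsilon,\varepsilon'\ge0$. Consider the statement that, under Assumptions 1–3, the conditions $\varepsilon_{\rm r}\ge\varepsilon$ and $\varepsilon_{\rm w}\ge\varepsilon'$ guarantee a passing motion. It is true if $W\varepsilon+\varepsilon'\ge2C_0\alpha^2/W^2$, and false if $W\varepsilon+\varepsilon'\le c\,\alpha^2/W^2$.

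*Proof.* Apply Theorems 1 and 2 with $\rho=\infty$. □

**Remark 1.** The constants have not been optimized. Theorem 2 proves the existence of a motion. It does not supply a distributed feedback law or a bound on the passing time.

## V. Comparison with Existing Guarantees

### A. The Passing-Through Theorem

Cut to a finite length, the example of Theorem 1 with $\rho=\infty$ satisfies Assumptions 1–4 of [1], and it can be made wide enough for any prescribed number of robots abreast. Hence no controller solves the passing-through problem under those assumptions and a width condition alone. Communication, identities, memory and randomization do not help.

The controller in [1, Theorem 1] presupposes boundary panels whose repulsion never has a backward component. The example shows that this presupposition cannot be treated as a free design choice. Nor can it be replaced by any positive upper bound on the wall angle, however small.

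### B. Separation Bounds

The results of [5]–[7] concern prescribed targets in polygons and give thresholds that are constant multiples of the robot diameter. For passing through wide tubes, the thresholds are positive but tend to zero with the width. For large $W$, Theorems 1 and 2 give the following orders.

| Clearance provided | Motions allowed | Critical gap |
|---|---|---|
| Between robots | One robot at a time | $\Theta(\alpha^2/W^2)$ |
| Between robots | Range $\rho$, $1\le\rho\le W$ | $\Theta(\alpha^2/(\rho W^2))$ |
| Between robots | Unrestricted | $\Theta(\alpha^2/W^3)$ |
| To the walls | Unrestricted | $\Theta(\alpha^2/W^2)$ |

## VI. Conclusion

A collision-free swarm can be trapped in an obstacle-free tube of any width, even when the walls are almost parallel. For wide, gently turning planar tubes with wall angle at most $\pi/8$, the clearance that excludes such traps has been determined up to absolute constants. It remains open whether the same upper bounds hold for steeper walls, and whether a distributed feedback law can operate at this clearance.

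## Appendix A: Proof of Lemma 1

(i) Put $G(s)=\mathbf t(s)\cdot(\mathbf p-\mathbf r(s))$, so that $G(s(\mathbf p))=0$ and $G(s(\mathbf q))=x$. A connecting path shorter than $W/2$ meets each intermediate cross section at some point $\mathbf w$. At the corresponding value of $s$,
$$-G'(s)=h(\mathbf w)-K\,\mathbf n\cdot(\mathbf p-\mathbf w)\ge h(\mathbf w)-\frac{|K|W}2\ge\frac{h(\mathbf w)}2\ge\frac{|K|W}2 .$$
Thus $G$ is strictly decreasing, and $\int|K|\,\mathrm ds\le2|x|/W$ over this interval.

(ii) We have $\nabla\lambda=\mathbf n$ and $\nabla s=\mathbf t/h$. On a cross section, the value of $h$ at $\Gamma_\pm$ is at most $1+d_\pm/W$ times its value at the given point. This proves the gradient formula. In particular, $|\nabla d_\pm|<2$ where $d_\pm\le W$. Integrating along a path from the wall gives the distance bound.

(iii) At a first contact point $\mathbf w\in\Gamma_-$, the vector $2(\mathbf p-\mathbf w)$ is the inward unit normal. Let $\phi$ be its angle with $\mathbf n(\mathbf p)$. Since $|\mathbf t(\mathbf p)\cdot(\mathbf w-\mathbf p)|\le\phi/2$, part (i) gives $\phi\le\alpha+\phi/W$. Hence $\phi\le1.1\alpha$. The stated velocity would strictly increase the distance to $\mathbf w$, which is impossible at a first contact. The other wall is symmetric. □

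## Appendix B: Proof of Lemma 2

*Step 1: the right arch.* Give its edges weight $1$. Give every edge between columns $4N-1$ and $4N$ the weight
$$\omega_0=\frac{\sin(\kappa/2)}{\cos(\pi/6+\kappa/2)}.$$
Then $F=\mathrm i\,\mathrm e^{\mathrm i\kappa/2}+\omega_0\mathrm e^{\mathrm i(\pi/6+\kappa/2)}$ is purely imaginary, with imaginary part in $[\frac12,2]$.

On the arch, $\gamma(k)=-\gamma(j)$, and $\gamma$ has slope $-\kappa$. By (3), the force at an interior arch site $(j,k)$ is $\mathrm e^{\mathrm i\gamma(j)}(F+\overline F)=0$. At the upper end only the term $F$ is present, and the force is $|F|\nu_v$. The lower end is symmetric. Give both end sites the wall weight $|F|$.

*Step 2: propagation.* Treat columns $4N-1,\dots,1$ in order. At each site, the weights $\omega^+$ of the edges on the right are known, and (1) determines the weights $\omega^-$ on the left. Away from the walls, (1) reads
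$$\omega_a^-a_{j-1/2}+\omega_b^-b_{k-1/2}=\omega_a^+a_{j+1/2}+\omega_b^+b_{k+1/2}.$$
Corresponding directions differ by at most $\kappa$, and the $a$- and $b$-directions make an angle close to $\pi/3$. Hence each $\omega^-$ differs from the corresponding $\omega^+$ by at most $C\kappa\max|\omega^+|$.

An upper wall site has one edge on each side. Put
$$\theta^-=\frac\pi6+\gamma(j-\tfrac12)-\varphi_j,\qquad\theta^+=\frac\pi6+\gamma(j-N+\tfrac12)+\varphi_j .$$
Then (1) becomes
$$\omega^-\cos\theta^-=\omega^+\cos\theta^+,\qquad\omega_v=\omega^-\sin\theta^-+\omega^+\sin\theta^+ .$$
The definition of $\varphi_j$ gives $|\theta^--\theta^+|\le\kappa$, so the same estimate for $\omega^--\omega^+$ holds. The lower wall is symmetric.

Each edge is assigned once, at its right endpoint. By induction, all these edge weights differ from $\omega_0$ by at most $\omega_0((1+C\kappa)^{4N}-1)$. Since $\kappa N=2\beta$ is small, this is at most $\omega_0/2$. The wall weights in these columns are therefore comparable to $\kappa$ as well.

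*Step 3: the middle column.* Reflect the weights to the left half. At each site of column $0$, the horizontal forces cancel and a vertical force of size at most $C\kappa$ remains. Give the lowest vertical edge weight $1$, and choose the subsequent vertical weights to balance the interior sites. They differ from $1$ by at most $C\kappa N\le\frac12$. The two end sites have normals $\pm\mathrm i$ and are balanced by wall weights comparable to $1$.

Equilibrium now holds, but the other vertical edges of the core have weight zero.

*Step 4: the core.* Consider the sum of the following signed weights on the core:

- $+1$ on every vertical edge;
- $+1$ on every $a$- or $b$-edge incident with a wall site;
- $-1$ on every edge of the two straight diagonals $j=0$ and $k=0$.

In the core, $a_\sigma-b_\tau=\mathrm i$. Vertical forces cancel in rows $|j-k|\le N-2$. In rows $\pm(N-1)$, the single vertical edge is balanced by the two edges leading to the wall. The diagonals exert a net force only at the four corners, where they cancel the edge of the second kind. What remains is $2\nu_v$ at each wall site other than a corner, and $\nu_v$ at each corner.

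With wall weights $2$ and $1$ respectively, this is an equilibrium. Adding $\omega_0/4$ times it to the previous weights gives all the required bounds. □

## Appendix C: Proof of Lemma 3

Write $H=E(u)/\kappa$ and $U=\max_v|u_v|$. Lemma 2 gives $\sum_e|\xi_e|\le CH$.

*Step 1: strips.* For fixed $\sigma$, the edges from $(\sigma-\frac12,k)$ to $(\sigma+\frac12,k)$ form the *$a$-strip* $\sigma$. Consecutive edges of a strip are opposite sides of a rhombus. Define $b$-strips in the same way. As in the theory of braced grids [14], we assign one rotation to each strip.

In a rhombus with $a$-edges $e,e'$ and $b$-edges $f,f'$,
$$D_{e'}u-D_eu=D_{f'}u-D_fu .$$
The inner products of this vector with $a_\sigma$ and $b_\tau$ are $\xi_{e'}-\xi_e$ and $\xi_{f'}-\xi_f$. Its length is therefore at most $C$ times the sum of the four values $|\xi|$.

Fix one edge $e_0$ of the $a$-strip $\sigma$, and write $D_{e_0}u=(\xi_{e_0}+\mathrm iA_\sigma)a_\sigma$ with $A_\sigma$ real. Define $B_\tau$ likewise. Summing along strips gives numbers $\zeta_\sigma,\zeta'_\tau\ge0$ such that all edges of the respective strips satisfy
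$$|D_eu-\mathrm iA_\sigma a_\sigma|\le\zeta_\sigma,\qquad|D_fu-\mathrm iB_\tau b_\tau|\le\zeta'_\tau,\qquad\sum_\sigma(\zeta_\sigma+\zeta'_\sigma)\le CH.\tag{4}$$
The last bound holds because each edge lies in at most two rhombi, and each rhombus belongs to one strip of each kind.

Put $P_\sigma=|A_\sigma|+\zeta_\sigma$, $P'_\sigma=|B_\sigma|+\zeta'_\sigma$ and $P=\sum_\sigma(P_\sigma+P'_\sigma)$. Every site is joined to $(0,0)$ by a path that uses each strip at most once: repeatedly move an index of largest absolute value toward zero. Hence
$$|u_v-u_{00}|\le P.\tag{5}$$
A vertical edge $(\sigma,\tau)$ forms a triangle with an edge of the $a$-strip $\sigma$ and an edge of the $b$-strip $\tau$. Thus it satisfies
$$|D_eu-\mathrm i(A_\sigma a_\sigma-B_\tau b_\tau)|\le\zeta_\sigma+\zeta'_\tau,\qquad|D_eu|\le P_\sigma+P'_\tau.\tag{6}$$

*Step 2: translations.* The wall site $(N/2,-N/2)$ has normal $\mathrm i$, so (5) gives $|\operatorname{Im}u_{00}|\le P+CH$.

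Let $v$ and $w$ be the upper and lower ends of the right arch. Their normals are $\sin\beta\pm\mathrm i\cos\beta$, so
$$-\xi_v-\xi_w=\sin\beta\,\operatorname{Re}(u_v+u_w)+\cos\beta\,\operatorname{Im}(u_v-u_w).$$
Each arch edge points within $\beta$ of the vertical, so $|\operatorname{Im}D_eu|\le|\xi_e|+\beta|D_eu|$. Distinct edges of this arch use distinct strips, so (6) bounds the sum of their $|D_eu|$ by $P$. All these contacts are heavy. It follows that
$$\sin\beta\,|\operatorname{Re}(u_v+u_w)|\le CE(u)+\beta P.$$
Together with (5) and $\beta\ge\kappa$, this gives
$$U\le C(P+H).\tag{7}$$

*Step 3: the walls.* Consecutive upper wall sites $v,w$ are joined by an edge of the $b$-strip $\tau$ and an edge of the $a$-strip $\sigma=\tau+N$. Moreover,
$$\langle u_w-u_v,\nu_v\rangle=\xi_v-\xi_w+\langle u_w,\nu_v-\nu_w\rangle,\qquad|\nu_v-\nu_w|\le\kappa.$$
Both $\langle\mathrm ia_\sigma,\nu_v\rangle$ and $\langle\mathrm ib_\tau,\nu_v\rangle$ are within $2\beta$ of $\cos(\pi/6)$. By (4),
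$$|A_\sigma+B_\tau|\le C\big(|\xi_v|+|\xi_w|+\kappa U+\zeta_\sigma+\zeta'_\tau+\beta|A_\sigma|+\beta|B_\tau|\big).$$
The lower wall gives the same estimate for $\tau=\sigma+N$. Every pair of strip indices with $|\sigma-\tau|=N$ occurs in this way. Put $J=H+\beta P$. Summing, and using (7) and $\kappa N=2\beta$, gives
$$\sum_{|\sigma-\tau|=N}|A_\sigma+B_\tau|\le CJ.\tag{8}$$

*Step 4: the core.* For a vertical core edge $e=(\sigma,\tau)$, the imaginary part of (6) gives
$$|A_\sigma-B_\tau|\le C(|\xi_e|+\zeta_\sigma+\zeta'_\tau).\tag{9}$$
Call the $N$ indices with $|\sigma|<N/2$ *central*. Every pair of central indices is a core edge. Sum (9) over these pairs and divide by $N$. If $m$ denotes the mean of the central $B_\tau$, the triangle inequality yields
$$\sum_{|\sigma|<N/2}\big(|A_\sigma-m|+|B_\sigma-m|\big)\le CH.\tag{10}$$

To bound $m$, take $0<\tau<N/2$ and $\sigma=N-\tau$. Then $(\sigma,\tau)$ is a core edge, the pair $(\sigma,-\tau)$ occurs in (8), and
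$$2m=(m-B_\tau)+(m-B_{-\tau})+(B_\tau-A_\sigma)+(A_\sigma+B_{-\tau}).$$
Summing over the $N/2$ values of $\tau$ and using (8)–(10) gives $N|m|\le CJ$.

Hence the sum of $|A_\sigma|+|B_\sigma|$ over the central indices is at most $CJ$. One application of (8) extends this bound to $|\sigma|<3N/2$, and a second extends it to all indices. Therefore $P\le C(H+\beta P)$. For small $\beta$ this gives $P\le CH$, and then $U\le CH$ by (7).

*Step 5: the quadratic sum.* A strip has at most $2N$ edges. It occurs in (6) for at most $2N$ vertical edges, at most one in each column. By Lemma 2, all these edges have total weight at most $C(\kappa N+1)\le C$. The wall sites also have total weight at most $C$. Therefore
$$\sum_e\omega_e|D_eu|^2\le C\sum_\sigma\big(P_\sigma^2+(P'_\sigma)^2\big)+CU^2\le CH^2.\qquad\square$$

## Appendix D: Proof of Theorem 1

Choose an even $N\in[2W,4W]$. Put $\beta=c_0\alpha$ for a sufficiently small absolute constant $c_0$. The tube of Section IV-B is then a $(W,\alpha)$-tube with wall curvature at most $3\kappa\le\alpha/W$.

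Let $\delta=\eta/L$, with $\eta$ chosen below. Place robots of diameter $1-\delta$ at the reference positions. At the end we enlarge the whole picture by the factor $1/(1-\delta)$, which preserves the bounds on the tube. A motion of range $\rho$ in the enlarged picture also has range $\rho$ in the present one.

Consider a safe configuration $z_v+u_v$. For an edge, squaring $|z_w-z_v+D_eu|>1-\delta$ gives
$$\xi_e\ge-\delta-|D_eu|^2 .$$
For a wall site, (T2) gives $|u_v-\nu_v/2|>\frac12-3\eta$, and hence
$$\xi_e\ge-3\eta-|D_eu|^2 .$$
If neither robot of an edge is displaced, then $\xi_e=0$.

In a motion of range $\rho$, at most $CL^2$ robots are displaced at one time, and at most $CL$ of them belong to any one column. This follows from the lattice comparison in Proposition 1 and the size of the net. By Lemma 2, the edges incident with these robots have total weight at most $C(\kappa L^2+L)\le CL$. The wall sites have total weight at most $C$.

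By (2), $E=2\sum_e\omega_e\max\{-\xi_e,0\}$. The preceding bounds and Lemma 3 therefore give absolute constants $C_1,C_2\ge1$ such that, throughout the motion,
$$E\le C_1\eta+\frac{C_2E^2}{\kappa^2}.\tag{11}$$
Choose
$$\eta=\frac{\kappa^2}{8C_1C_2},\qquad E_*=\frac{\kappa^2}{2C_2}.$$
At $E=E_*$, the right side of (11) equals $\frac34E_*$. Thus $E$ never takes the value $E_*$. It starts at zero and is continuous, so $E<E_*$ for all time.

Lemma 3 now gives $|u_v|\le C\kappa\le\alpha/(4W)$, provided $c_0$ is small. This proves (ii). After enlargement, Proposition 1 and (T1) give $\varepsilon_{\rm r}\ge\eta/L$ and $\varepsilon_{\rm w}\ge\eta/2$. Since $\kappa\ge c_0\alpha/(2W)$, this proves (i).

For $\rho=\infty$, all edges together have weight at most $CL$, so (11) holds for every safe configuration. The argument then applies to every safe initial state with $E<E_*$. In particular it applies on a neighbourhood of the reference configuration, where (i) persists with a smaller constant. □

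## Appendix E: Proof of Theorem 2

It suffices to remove one robot and return the others to their initial positions, with range $\rho$ in case (i). The gap hypothesis then still holds, and the procedure can be repeated.

*Step 1: a cap inside the tube.* Let $\mathbf q_0$ be a robot position with the largest value $s_0$ of $s$. After a reflection, assume $d_+(\mathbf q_0)\ge W/2$. Take Cartesian coordinates with origin $\mathbf q_0$ and axes $\mathbf e_x=\mathbf t(\mathbf q_0)$, $\mathbf e_y=\mathbf n(\mathbf q_0)$. Put
$$\mathcal U=\{\mathbf p\in\mathcal T:\operatorname{dist}_{\mathcal T}(\mathbf p,\mathbf q_0)<W/4\}.$$
By Lemma 1, $\mathcal U$ does not meet $\Gamma_+$, and all robot centres in $\mathcal U$ have $x\le0$.

Set $\ell=W/100\ge1000$ and
$$\mathbf o=(\ell\cot2\alpha,\ell),\qquad R=|\mathbf o|=\frac{\ell}{\sin2\alpha},\qquad\Lambda=\{\mathbf p:|\mathbf p-\mathbf o|\le R,\ x\le0\}.$$
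The cap $\Lambda$ has chord $\{0\}\times[0,2\ell]$ and depth $\ell\tan\alpha$. Each nonzero $\mathbf p\in\Lambda$ has $|\mathbf p|\le2\ell$ and makes an angle at most $2\alpha$ with $\mathbf e_y$. By Lemma 1(i),
$$\angle(\mathbf n,\mathbf e_y)\le0.03\alpha\quad\text{on }\mathcal U\cap\{|x|\le\ell\tan\alpha\}.\tag{12}$$

Slide a test disc straight from $\mathbf q_0$ to $\mathbf p\in\Lambda$, ignoring the robots. Its velocity makes an angle at most $2.03\alpha<\pi/2-1.1\alpha$ with $\mathbf n$. By Lemma 1(iii) it meets no wall, so $\Lambda\subset\mathcal U$. While $d_-\le W$, Lemma 1(ii) shows that $d_-$ grows along this segment at rate at least
$$\cos(2.03\alpha)-2\tan\alpha\,\sin(2.03\alpha)>0.1 .$$
Hence $d_-(\mathbf p)\ge|\mathbf p|/10$, and
$$\operatorname{dist}_{\mathcal T}(\mathbf p,\Gamma_-)\ge|\mathbf p|/20\qquad(\mathbf p\in\Lambda).\tag{13}$$

Among the robot centres in $\Lambda$, which include $\mathbf q_0$, select one nearest to $\mathbf o$ and call it $\mathbf q$. Write $\mathbf o-\mathbf q=r\mathbf e$ with $\mathbf e=(\cos\psi,\sin\psi)$. Then
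$$|\psi|\le2\alpha,\qquad r\ge\ell\cot2\alpha\ge\max\{\ell,\ell/(3\alpha)\}.$$
Every robot centre in $\mathcal U$ lies either in $\Lambda$ or outside the disc of radius $R$ about $\mathbf o$. It is therefore at distance at least $r$ from $\mathbf o$.

*Step 2: the shift.* Put $\mu=9/r^2\le81\alpha^2/\ell^2$ and $\ell'=L/100$. The hypotheses give $\varepsilon_{\rm r}>3\mu/\ell'$ in case (i), and $\varepsilon_{\rm w}>2\mu$ in case (ii).

Move all robots simultaneously, at constant velocities, by the vectors
$$\mu\,m_j\chi_j\,\mathbf e_y,\qquad m_j=1+\operatorname{sgn}\big(y(\mathbf p_j)-y(\mathbf q)\big).$$
The factors $\chi_j$ are chosen as follows.

- In case (ii), take $\chi_j=1$. No distance between robots decreases, and the wall gap exceeds every displacement.
- In case (i) with $\ell'<3$, take $\chi_j=0$. Nothing moves, and $\varepsilon_{\rm r}>\mu$.
- In case (i) with $\ell'\ge3$, take $\chi_j=\min\{1,(2-\operatorname{dist}_{\mathcal T}(\mathbf p_j,\mathbf q)/\ell')_+\}$.

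We check the last choice. The displaced robots start within $2\ell'$ of $\mathbf q$, so the range is at most $\rho$. They stay within tube distance $4\ell+1$ of $\mathbf q_0$, where $\angle(\mathbf n,\mathbf e_y)<0.1$. They cannot reach $\Gamma_+$, and Lemma 1(iii) excludes contact with $\Gamma_-$.

Suppose robots $i$ and $j$ are the first to touch, with $y(\mathbf p_i)\ge y(\mathbf p_j)$ initially. Their initial positions are joined in $\mathcal T$ by a path of length at most $1+4\mu$. Since $m_i\ge m_j$,
$$\mu(m_i\chi_i-m_j\chi_j)\ge-2\mu|\chi_i-\chi_j|\ge-\frac{2\mu(1+4\mu)}{\ell'}>-\varepsilon_{\rm r}.$$
A nonnegative relative shift does not decrease their distance, and a negative shift of this size cannot close their gap. So the shift is safe.

In all cases the shift is parallel to the cross section $s=s_0$. It carries no robot across that section, so all robots still have $s\le s_0$.

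*Step 3: release.* Move the selected robot in direction $\mathbf e$ until $x=10\alpha$, or until it is removed. The length of this run is at most
$$\sqrt2(\ell\tan\alpha+10\alpha)\le0.6\ell\le0.6r .$$
The wall $\Gamma_+$ is out of reach. If $\psi\ge1.5\alpha$, then (12) and Lemma 1(iii) exclude contact with $\Gamma_-$.

If $\psi<1.5\alpha$, the line through $\mathbf q$ and $\mathbf o$ has distance $R\sin(2\alpha-\psi)\ge\ell/4$ from the origin. By (13), its points in $\Lambda$ are at distance at least $\ell/80>12$ from $\Gamma_-$. The whole moving disc stays within distance $7$ of such points, so again it meets no wall.

Suppose it first touches robot $j$ after running a distance $d$. Then the initial position $\mathbf p_j$ lies in $\mathcal U$. With $\Delta=\mathbf p_j-\mathbf q$, the inequality $|\mathbf p_j-\mathbf o|\ge r$ becomes
$$2r\,\Delta\cdot\mathbf e\le|\Delta|^2.\tag{14}$$
Let $\Delta'$ be the relative position after the shift. Then $|\Delta'-\Delta|\le\mu$ and $|\Delta'-d\mathbf e|=1$. By (14),
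$$(1+\mu)^2\ge|\Delta-d\mathbf e|^2\ge(1-d/r)|\Delta|^2+d^2\ge0.4|\Delta|^2+d^2 .$$
Hence $|\Delta|<2$ and $d\le1+\mu$, which also gives $\operatorname{dist}_{\mathcal T}(\mathbf p_j,\mathbf q)<3$.

Since $|\Delta'|>1$, contact requires $\Delta'\cdot\mathbf e>0$. Using (14) and $\mu\le1/r$, we obtain
$$|\Delta\cdot\mathbf e|\le2/r,\qquad0<\Delta'\cdot\mathbf e\le3/r .$$
Thus $\Delta$ is almost perpendicular to $\mathbf e$. Since $|\Delta|>1$ and $|\psi|\le\pi/4$, its $y$-component satisfies $|\Delta_y|>\frac12$.

If a shift was made, both robots have $\chi=1$. Then $\Delta'=\Delta+\mu\operatorname{sgn}(\Delta_y)\mathbf e_y$, and so $|\Delta'|^2>1+\mu$. If no shift was made, the same inequality follows from $\varepsilon_{\rm r}>\mu$. Therefore
$$|\Delta'-d\mathbf e|^2\ge|\Delta'|^2-(\Delta'\cdot\mathbf e)^2>1+\mu-9/r^2=1,$$
a contradiction.

*Step 4: exit.* If the selected robot has not been removed, it now has $s>s_0$. Let it follow the smooth unit field
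$$\mathbf v=\cos\vartheta\,\mathbf t+\sin\vartheta\,\mathbf n,\qquad\vartheta=1.2\alpha\,\frac{d_+-d_-}{d_++d_-}.$$
At a contact with $\Gamma_-$, Lemma 1(ii) would give $d_-\le1$ and hence $\vartheta>1.1\alpha$. Lemma 1(iii) excludes this contact. The other wall is symmetric.

Suppose the robot, at $\mathbf p$, first touches a robot at $\mathbf p'$. Since $s$ increases along $\mathbf v$, we have $s(\mathbf p)>s_0\ge s(\mathbf p')$. The segment between the centres therefore meets the cross section $s=s_0$. Apply Lemma 1(i) with the meeting point as base. It gives
$$x(\mathbf p')\le0<x(\mathbf p)\le1 .$$
It also shows that, on the part of this phase within trajectory length $2$ of $\mathbf p$, we have $x>0$ and $\dot x\ge\cos(1.2\alpha+6/W)\ge\frac12$. Since $x(\mathbf p)\le1$, the whole phase has length less than $2$. Thus $x$ has increased throughout it, and $x(\mathbf p)\ge10\alpha$.

At $\mathbf p$, the angle between $\mathbf v$ and $\mathbf e_x$ is at most $1.2\alpha+2x(\mathbf p)/W$. Hence
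$$\mathbf v\cdot(\mathbf p-\mathbf p')\ge\tfrac12x(\mathbf p)-1.2\alpha-2x(\mathbf p)/W>0,$$
which is impossible at a first contact.

Finally, $\dot s=\cos\vartheta/h$ has a positive lower bound on the compact part of the tube between $s_0$ and the finishing line. The selected robot is therefore removed in finite time. Reversing the shift returns all remaining robots safely to their initial positions. □
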